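# Counting Cycles in Hopfield-type Networks with Pseudoinverse Learning Rule: Almost Every Simple Cycle Is Stored by a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudoinverse learning rule stores a simple minimal consecutive cycle in a feedforward chain with feedback to one neuron, which in special cases is a ring. In this paper we ask how many such cycles exist on $N$ neurons when the length is unrestricted, and what the typical network looks like. We show that there are $(2+o(1))2^N$ of them and that almost all are stored by a ring. The proportion of exceptions is asymptotic to $2\sqrt{2/(\pi N)}$ for odd $N$. For even $N$ it is $O(1/N)$, with a coefficient that depends on $N$ modulo 12. For fixed $2<\lambda<6$, the number of these cycles with at most $N$ neurons and length at least $\lambda N$ is $2^{N-(2\sqrt2+o(1))\sqrt N}$. The proofs rest on a structure theorem for arbitrary connectivity matrices. A network that stores $2^{N-m}$ patterns on cycles agrees for all time with a union of rings, up to $O(m)$ neurons and $O(m)$ linear constraints. We also count all admissible cycles on $N$ neurons and find that asymptotically half of them are anti-symmetric.

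## 1. Introduction

Hopfield-type networks were introduced to store patterns as fixed points (Hopfield, 1982). With asymmetric connections they can also store cycles of patterns, and so serve as models of the circuits that generate rhythmic activity. Personnaz et al. (1986) reduced the storage of a sequence to a linear equation for the connectivity matrix and solved it with the pseudoinverse. Gencic et al. (1990) applied this rule in continuous time to anti-symmetric cycles, whose second half is the negative of the first. Recent work on the capacity of asymmetric networks, such as Kumar et al. (2026), concerns threshold dynamics. Here we work with the exact linear transition condition.

Zhang, Dangelmayr and Oprea (2013), referred to below as ZDO, characterized the cycles that satisfy this condition and related their structure to the network topology. Their basic objects are the simple minimal consecutive cycles, or simple MC-cycles, whose rows are consecutive shifts of one binary vector. The network of such a cycle is a chain with feedback to its last neuron. ZDO tabulated the possible numbers $N$ of neurons for lengths $p\le20$, and they expected the network to be generically a ring when $p=2N$.

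In this paper we fix the number of neurons and leave the length free. How many simple MC-cycles are there on $N$ neurons, and which topology is typical? Equivalently, how many periodic $\pm1$ sequences have a shortest real linear recurrence of order $N$, and what is that recurrence? Over the field with two elements the corresponding count is classical and of order $4^N$ (see Elkies, 2002). Over the reals, the ranks of binary circulant matrices have been studied for prescribed $p$, both in the extremal case (Ingleton, 1956) and in the random case (Meckes, 2009). We know of no earlier count for prescribed rank.

The difficulty is that $p$ can be superpolynomial in $N$, and the number of candidate recurrences grows exponentially in $\sqrt N$ (Boyd and Montgomery, 1990). One must therefore control networks that store an exponentially small fraction of all patterns. Melo and Winter (2019) and Groenland and Johnston (2020) studied the possible numbers of binary points in a subspace, with the most complete results when this fraction is large. Aaronson and Nguyen (2016) showed that a matrix of nearly full rank which maps a polynomially small fraction of the hypercube into the hypercube is close in rank to a signed permutation matrix. We use an auxiliary lemma of this kind. Closeness in rank cannot by itself answer our question, because every chain with feedback is a rank-one perturbation of a ring. We show that the approximation can be made compatible with all powers of the connectivity matrix at once.

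Our main result is that there are $(2+o(1))2^N$ simple MC-cycles on $N$ neurons, and that almost all of them are stored by one of the two rings. We determine the second term of this count and estimate the proportion of other topologies. We also find the exact rate at which cycles become rare once their length exceeds the ring length $2N$ by a constant factor less than three.

Section 2 translates cycles into sequences and polynomials. Section 3 proves the structure theorem. Section 4 shows that all but a very small fraction of the simple MC-cycles come from rings with few additional neurons. Section 5 derives the asymptotic formulas, and Section 6 discusses the results.

## 2. Simple Cycles and Feedback Polynomials

### 2.1. Pseudoinverse Learning Rule

A *cycle* is an $N\times p$ matrix $\Sigma$ with entries $\pm1$, whose columns are called *patterns*. Let $\mathbf P$ be the permutation matrix that shifts row vectors cyclically to the left. The cycle is *admissible* if
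$$\mathbf J\Sigma=\Sigma\mathbf P \tag{1}$$
for some real matrix $\mathbf J$. This holds exactly when the row space of $\Sigma$ is invariant under $\mathbf P$, and the pseudoinverse rule then selects $\mathbf J=\Sigma\mathbf P\Sigma^+$. When counting, we exclude repetitions of shorter cycles and regard the first column as distinguished.

The *rank* of a binary row vector $\eta$ is the dimension of the span of its cyclic shifts. If the rank is $N$, the *simple MC-cycle* generated by $\eta$ has rows $\eta,\eta\mathbf P,\dots,\eta\mathbf P^{N-1}$. ZDO also allow signs in front of the rows. We take all signs positive, since a sign only exchanges the two states of a neuron. The connectivity matrix is then a companion matrix,
$$(\mathbf Jv)_i=v_{i+1}\quad(i<N),\qquad (\mathbf Jv)_N=a_1v_1+\dots+a_Nv_N. \tag{2}$$
We call $h(x)=x^N-\sum_i a_ix^{i-1}$ the *feedback polynomial*. The network is a *ring* if $h=x^N-c$ with $c=\pm1$. Throughout Sections 4 and 5, $c$ denotes a sign.

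**Definition 1.** A pattern is *stored* by a real matrix $\mathbf J$ if it is a column of a cycle satisfying (1). The number of stored patterns is denoted by $B(\mathbf J)$. For the companion matrix of $h$ we write $B(h)$.

### 2.2. Binary Sequences

A *binary sequence* is a periodic function $f:\mathbb Z\to\{-1,1\}$. We identify it with the row vector formed by one minimal period. Let $S$ be the shift, $(Sf)(t)=f(t+1)$. We say that $h$ *annihilates* $f$ if $h(S)f=0$. By (2), $B(h)$ is the number of binary sequences annihilated by $h$.

Write $f(t)=\sum_\zeta\alpha_\zeta\zeta^t$, where the $\zeta$ are distinct roots of unity and all $\alpha_\zeta\ne0$. The minimal polynomial of $f$ is $h_f=\prod_\zeta(x-\zeta)$. Since $f$ is rational, $h_f$ is a product of distinct cyclotomic polynomials. Its degree is the rank of $f$, and it is the feedback polynomial of the cycle generated by $f$. Thus simple MC-cycles on $N$ neurons correspond bijectively to binary sequences of rank $N$.

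Suppose that a real sequence $u$ satisfies $u(t+M)=cu(t)$ with $c=\pm1$, and put $F_u(x)=\sum_{t=0}^{M-1}u(t)x^t$. For $\zeta^M=c$, the coefficient of $\zeta^t$ in $u$ is $F_u(\zeta^{-1})/M$. Hence, if $g$ is a product of cyclotomic factors of $x^M-c$, then
$$(x^M-c)/g\ \text{ annihilates } u\iff g\mid F_u. \tag{3}$$

**Example 1.** Let $f$ repeat $(+,+,-)$ at the even times and $(+,+,+,-)$ at the odd times. The even part involves all sixth roots of unity and the odd part all eighth roots. At the two common roots $\pm1$ the coefficients of $f$ are $\frac12(\frac13\pm\frac12)\neq0$. Therefore $h_f=\operatorname{lcm}(x^6-1,x^8-1)$, so that $N=12$ and $p=24$, and the network is not a ring. ZDO found no such vector of rank $p/2$ for $p\le20$ and left open whether one exists.

## 3. Networks That Store Many Patterns

### 3.1. Binary Points in Subspaces

We begin with a statement that involves no dynamics. It is in the spirit of Aaronson and Nguyen (2016), and we prove the form that we need.

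**Lemma 1.** *Let $e_1,\dots,e_n$ be the coordinate forms on $\mathbb R^n$, and let $\Omega$ be a finite set of linear forms containing them. Suppose that all forms in $\Omega$ take values $\pm1$ on a set $X$ of $2^{n-m}$ points, where $m$ is real. Then there is a space $K$ of linear forms with $\dim K\le21m$ such that every $\omega\in\Omega$ is congruent modulo $K$ to $0$ or to some $\pm e_j$.*

*Proof.* Let $W$ be the matrix whose rows are the forms in $\Omega$. Choose $k\ge0$ maximal such that there are a set $R$ of $k$ rows and disjoint sets $I,I'$ of $k$ columns for which $W[R,I]$ and $W[R,I']$ are both nonsingular.

We first bound $k$. Let $U$ and $U'$ be the images of $\{-1,1\}^k$ under these two matrices, and let $r(y)$ be the number of pairs $(u,u')\in U\times U'$ with $u+u'=y$. Fix the coordinates outside $I\cup I'$. The number of completions to a point of $X$ is at most $\sum_{y\in Y}r(y)$, where $Y$ is a translate of $\{-1,1\}^k$.

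Let $D(w)$ and $D'(w)$ count the representations of $w$ as a difference of two elements of $U$ and of $U'$, respectively. Nonsingularity gives $\sum D(w)^2=\sum D'(w)^2=(1+4+1)^k$. By the Cauchy–Schwarz inequality,
$$\sum_y r(y)^2=\sum_wD(w)D'(w)\le6^k,\qquad \sum_{y\in Y}r(y)\le 12^{k/2}=(3/4)^{k/2}4^k.$$
Hence $2^{-m}\le(3/4)^{k/2}$, which gives $k\le5m$.

Let $K_0$ be spanned by the rows in $R$ and the $e_j$ with $j\in I\cup I'$. Then $\dim K_0\le 3k$. Given a row $\omega\notin R$, subtract a combination of the rows in $R$ to obtain a row $b$ that vanishes on $I$. In the same way obtain a row $b'$ that vanishes on $I'$. If $b_j\neq0$ and $b'_{j'}\ne0$ for distinct $j,j'\notin I\cup I'$, then $R\cup\{\omega\}$, $I\cup\{j\}$ and $I'\cup\{j'\}$ contradict the maximality of $k$. So one of $b,b'$ has at most one nonzero entry outside $I\cup I'$. Consequently every form in $\Omega$ is congruent modulo $K_0$ to $0$ or to some $\alpha e_j$ with $j\notin I\cup I'$.

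Let $G$ be the set of indices $j\notin I\cup I'$ that occur in such a congruence with $\alpha\notin\{0,1,-1\}$. For such an $\alpha$ the four numbers $\pm1\pm\alpha$ are distinct. The value of $\omega-\alpha e_j\in K_0$ at a point $\xi\in X$ therefore determines $\xi_j$. It follows that $\xi$ is determined by its coordinates outside $G$ together with the values of the $k$ rows in $R$. Thus $2^{n-m}\le2^{n-|G|+k}$, that is, $|G|\le m+k$. The space $K=K_0+\operatorname{span}\{e_j:j\in G\}$ has the required property, and $\dim K\le4k+m\le21m$. ∎

### 3.2. Approximation by Rings

A signed permutation matrix describes a disjoint union of rings, and it stores all patterns. The next theorem shows that every network storing many patterns contains a large part of such a system. Its proof uses majority arguments of the kind known for almost invariant sets (Brailovsky et al., 1995), almost invariant subspaces (Kazhdan and Polishchuk, 2021) and approximate group actions (Becker and Chapman, 2023).

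**Theorem 1 (Ring Approximation).** *Let $\mathbf J$ be a real $N\times N$ matrix with $B(\mathbf J)=2^{N-m}$. Then there are a $\mathbf J$-invariant subspace $\mathcal V_0\subseteq\mathbb R^N$, a signed permutation matrix $\Pi$ of order $M\ge0$, and a linear map $T:\mathcal V_0\to\mathbb R^M$ with $T\mathbf J=\Pi T$, such that the following hold.*

*(a) $M\le N+750m$.*

*(b) At least $N-750m$ of the coordinates $v_i$ are linearly independent on $\mathcal V_0$ and agree there, up to sign, with coordinates of $Tv$.*

*(c) If $\mathbf J$ has the form (2) and $M>0$, then the permutation underlying $\Pi$ is a single cycle.*

*Proof.* Let $\mathcal V$ be the span of the stored patterns, and let $n=\dim\mathcal V$. There is an $L\geq1$ such that $\mathbf J^L$ is the identity on $\mathcal V$. For a linear form $\omega$ on $\mathcal V$ put $\tau\omega=\omega\circ\mathbf J$. Let $\Omega$ consist of all forms $\pm\tau^tv_i$, and choose a basis $E$ of the dual space $\mathcal V^*$ among the coordinates $v_i$.

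We have $B(\mathbf J)=2^{n-m'}$ with $m'=m-(N-n)\ge0$. Lemma 1 provides a space $K$ of dimension $\kappa\le21m'$. Since $\Omega$ is invariant under $\tau$, the following holds for every $u\in\mathbb Z_L$: each form in $\Omega$ is congruent modulo $\tau^uK$ to $0$ or to an element of $\pm\tau^uE$.

*Step 1: an invariant space of relations.* Call a difference of two forms in $\Omega$ *persistent* if it lies in $\tau^uK$ for at least half of the $u\in\mathbb Z_L$. The span $K_1$ of the persistent forms is invariant under $\tau$. Choose a basis of $K_1$ consisting of persistent forms. By averaging, some $\tau^uK$ contains at least half of this basis. Hence $\dim K_1\le2\kappa$.

*Step 2: comparison of shifted bases.* We claim that, for every $s$, all but at most $16\kappa$ elements of $\tau^sE$ are congruent modulo $K_1$ to elements of $\pm E$.

Fix $u$. Each of the bases $E$ and $\tau^sE$ contains $n-\kappa$ elements that are independent modulo $\tau^uK$. These are congruent, up to sign, to distinct elements of $\tau^uE$, and at least $n-2\kappa$ elements of $\tau^uE$ are used by both bases. We obtain a set $E_u\subseteq\tau^sE$ with $|E_u|\ge n-2\kappa$ and a map $\mu_u:E_u\to\pm E$ such that
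$$\omega-\mu_u(\omega)\in\tau^uK\qquad(\omega\in E_u).$$
The values of $\mu_u$ are distinct even up to sign.

For $u,u'\in\mathbb Z_L$, consider the forms $\mu_u(\omega)-\mu_{u'}(\omega)$ with $\omega\in E_u\cap E_{u'}$. They lie in $\tau^uK+\tau^{u'}K$, which has dimension at most $2\kappa$. Expand them in the basis $E$. There is a set of at most $2\kappa$ coordinates such that each nonzero one among these forms is nonzero in one of those coordinates. Any given coordinate is nonzero for at most two values of $\omega$. So at most $4\kappa$ values of $\omega$ give a nonzero form. Since $|E_u\cap E_{u'}|\ge n-4\kappa$, the maps $\mu_u$ and $\mu_{u'}$ agree at $n-8\kappa$ points or more.

Let $\pi(\omega,e)$ be the fraction of $u$ for which $\omega\in E_u$ and $\mu_u(\omega)=e$. Averaging over $u$ and $u'$ gives
$$n-8\kappa\le\sum_{\omega\in\tau^sE}\ \sum_{e\in\pm E}\pi(\omega,e)^2\le\sum_{\omega\in\tau^sE}\max_e\pi(\omega,e).$$
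The maximum is thus smaller than $1/2$ for at most $16\kappa$ forms $\omega$. For every other $\omega$, some $\omega-e$ is persistent. This proves the claim.

*Step 3: construction of the rings.* Let $\mathcal V_0\subseteq\mathcal V$ be the common kernel of the forms in $K_1$. It is invariant under $\mathbf J$ and has dimension at least $n-2\kappa$. A *class* is a pair $\{\omega,-\omega\}$ of nonzero restrictions to $\mathcal V_0$ of forms in $\Omega$. The map $\tau$ permutes the classes.

Let $\mathcal L$ be the set of classes that come from $E$. By Step 2,
$$|\tau^s\mathcal L\setminus\mathcal L|=|\mathcal L\setminus\tau^s\mathcal L|\le16\kappa\qquad\text{for all } s.$$
Let $\mathcal M$ be the set of classes that belong to $\tau^s\mathcal L$ for at least half of the $s\in\mathbb Z_L$. This set is invariant under $\tau$. Averaging the last inequality over $s$ shows that $\mathcal M\setminus\mathcal L$ and $\mathcal L\setminus\mathcal M$ each have at most $32\kappa$ elements.

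Choose representatives $\omega_1,\dots,\omega_M$ of the classes in $\mathcal M$, and put $Tv=(\omega_1(v),\dots,\omega_M(v))^T$. Since $\tau$ permutes the $\omega_j$ up to sign, $T\mathbf J=\Pi T$ for a signed permutation matrix $\Pi$. Moreover $M\le n+32\kappa\le N+672m$, which proves (a).

At least $n-2\kappa$ elements of $E$ are independent on $\mathcal V_0$, and at most $32\kappa$ of them have their class outside $\mathcal M$. As $n-34\kappa\ge N-714m$, this proves (b). Finally, (2) gives $v_{i+1}=\tau v_i$, so in that case all classes lie in one orbit. This proves (c). ∎

**Definition 2.** The *ring distance* of a monic real polynomial $h$ of degree $N\geq1$ is
$$\delta(h)=\min_{M\ge1,\ c=\pm1}\bigl(N+M-2\deg\gcd(h,x^M-c)\bigr).$$

This is the least number of roots that must be removed or added to turn $h$ into the polynomial of a ring. It vanishes only for rings.

**Corollary 1.** *With $\gamma=1/2250$, every monic real polynomial $h$ of degree $N\geq1$ satisfies*
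$$B(h)\le2^{N-\gamma\delta(h)}. \tag{4}$$

*Proof.* We may assume $B(h)=2^{N-m}>0$. Apply Theorem 1 to the companion matrix. If $M=0$, then $N\le750m$ and $\delta(h)\le N+1\le1500m$.

Otherwise $\Pi$ has characteristic polynomial $x^M-c$ with $c=\pm1$. The space $T\mathcal V_0$ is invariant under $\Pi$, is a quotient of $\mathcal V_0$, and has dimension at least $N-750m$. The characteristic polynomial of $\Pi$ on it divides both $h$ and $x^M-c$. Hence
$$\delta(h)\le N+(N+750m)-2(N-750m)=2250m.\qquad∎$$

**Remark 1.** We have not optimized $\gamma$, but the linear dependence on $\delta(h)$ cannot be improved. For $0\le j<N$, the polynomial $h=(x^{N-j}-1)(x-2)^j$ has $\delta(h)=j$ and $B(h)=2^{N-j}$.

## 4. Enumeration of Simple Cycles

Let $q(j)$ be the number of products of distinct cyclotomic polynomials that have degree $j$. We use the following bound, which is proved in the appendix:
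$$q(j)\le C_\varepsilon2^{\varepsilon j}\qquad\text{for every }\varepsilon>0. \tag{5}$$

### 4.1. Cycles Obtained from Rings

The following inequality is of the type introduced by Halász (1977).

**Lemma 2.** *Let $g$ be a product of distinct cyclotomic polynomials, of degree $d$ with $1\le d\le M$. Each residue class modulo $g$ contains at most $2^M\lfloor M/d\rfloor^{-d/2}$ of the polynomials $\sum_{t=0}^{M-1}\pm x^t$.*

*Proof.* Identify $\mathbb Z[x]/(g)$ with $\mathbb Z^d$, and let $w_t$ be the image of $x^t$. Since $g(0)=\pm1$, any $d$ consecutive vectors $w_t$ form a basis of this lattice. By Fourier inversion, the proportion of the polynomials that lie in a given class is at most
$$\int_{[0,1]^d}\prod_{t=0}^{M-1}|\cos2\pi\langle\theta,w_t\rangle|\,d\theta .$$
Keep $n=\lfloor M/d\rfloor$ disjoint blocks of $d$ consecutive factors and apply Hölder's inequality. A unimodular substitution for each block gives the bound
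$$\Bigl(\int_0^1|\cos2\pi\theta|^n\,d\theta\Bigr)^d\le\Bigl(\frac2{\pi n}\Bigr)^{d/2}\le n^{-d/2},$$
where we used $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. ∎

Let $r_c(M,d)$ be the number of binary sequences of rank $M-d$ that satisfy $f(t+M)=cf(t)$. By (3), these are the sequences for which $\gcd(F_f,x^M-c)$ has degree $d$.

**Lemma 3.** *For every fixed $d_0\ge1$,*
$$\sum_{d\ge d_0}r_c(M,d)=O\bigl(2^MM^{-d_0/2}\bigr),\qquad \sum_{d_0\le d\le N^{2/3}}r_c(N+d,d)=O\bigl(2^NN^{-d_0/2}\bigr).$$

*Proof.* By (5), there are at most $C2^{d/2}$ choices for the greatest common divisor. Lemma 2 gives
$$r_c(M,d)\le C2^M(4d/M)^{d/2},\qquad r_c(N+d,d)\le C2^N(8d/N)^{d/2}.$$
In the first sum, the terms with $d_0\le d\le3d_0$ have the required size. Those with $3d_0<d\le M^{2/3}$ are bounded by a geometric series with terms $C2^M(4M^{-1/3})^{d/2}$, whose sum also has the required size. The same argument handles the second sum.

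For $d>M^{2/3}$, note that a sequence with a given minimal polynomial of degree $M-d$ is determined by $M-d$ values. Hence $r_c(M,d)\le C2^{M-d/2}$, and these terms are negligible. ∎

### 4.2. Cycles with Defects

Fix $A=8/\gamma$.

**Definition 3.** A binary sequence of rank $N$ is *regular* if $f(t+M)=cf(t)$ for some sign $c$, some $M$ with $1\le M\le N+A\sqrt N$, and all $t$.

**Proposition 1.** *As $N\to\infty$, the binary sequences of rank $N$ satisfy the following.*

*(a) At most $2^{N-(2-o(1))\sqrt N}$ of them are not regular.*

*(b) At most $2^{N-(2\sqrt2-o(1))\sqrt N}$ of them have minimal period greater than $2N+2A\sqrt N$.*

*Proof.* For each possible minimal polynomial $h$, choose $M$ and $c$ that attain $\delta(h)$. Write
$$h_0=\gcd(h,x^M-c),\qquad h=h_0g_1,\qquad x^M-c=h_0g_2,\qquad d_i=\deg g_i.$$
Then $\delta(h)=d_1+d_2$ and $M=N-d_1+d_2$. Given $N$, the data $c,g_1,g_2$ determine $h$. By (5), the number of $h$ with $\delta(h)=j$ is therefore $O_\varepsilon(2^{\varepsilon j})$ for every $\varepsilon>0$.

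Take $\varepsilon=\gamma/2$ and apply (4). All $h$ with $\delta(h)>A\sqrt N$ together account for $O(2^{N-4\sqrt N})$ sequences. There are $2^{o(\sqrt N)}$ remaining polynomials, so it suffices to give a uniform bound for each of them.

Fix $h$ with $\delta(h)\le A\sqrt N$. If $d_1=0$, then all its sequences are regular and have period $2M$. Suppose that $d_1\ge1$, and let $\nu$ be the number of distinct values of $\zeta^M$ as $\zeta$ runs through the roots of $g_1$. This set of values is closed under conjugation. If $\nu=1$, the single value is therefore $\pm1$, and the sequences again have period $2M$. Both assertions will thus follow from the uniform estimate
$$\#\{f:h_f=h\}\le2^{N-(2\sqrt{\min(\nu,2)}-o(1))\sqrt N}. \tag{6}$$

For $f$ with $h_f=h$, define the *defect*
$$y(t)=f(t+M)-cf(t)=\sum_{g_1(\zeta)=0}\alpha_\zeta(\zeta^M-c)\zeta^t .$$
All coefficients in this sum are nonzero, because $h$ has no repeated roots. The defect takes values in $\{0,\pm2\}$ and is determined by any $d_1$ consecutive values. So there are at most $3^{d_1}$ possible defects. Given $y$, the sequence $f$ is determined by $f(0),\dots,f(M-1)$.

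*Case 1: $d_2\ge\sqrt{N/\log N}$.* The difference of two sequences with the same defect is annihilated by $h$ and by $x^M-c$, and hence by $h_0$. By (3), their polynomials $\sum_{t=0}^{M-1}f(t)x^t$ are congruent modulo $g_2$. Lemma 2 bounds the left side of (6) by
$$3^{d_1}2^M\lfloor M/d_2\rfloor^{-d_2/2}.$$
For large $N$ we have $\lfloor M/d_2\rfloor\ge\sqrt N/(2A)$. The bound is then at most $2^{N-C'\sqrt{N\log N}}$ for a constant $C'>0$, which implies (6).

*Case 2: $d_2<\sqrt{N/\log N}$.* Let $Z$ be the set of residue classes modulo $M$ on which $y$ does not vanish identically, and let $z=|Z|$. If $y(t)\ne0$, then $f(t)=-cy(t)/2$, and $y$ determines $f$ on the whole class of $t$. Thus at most $2^{M-z}$ sequences have the defect $y$.

We next show that
$$d_1z\ge\nu M. \tag{7}$$
For each of the $\nu$ values $w$, let $y_w$ be the part of the sum defining $y$ in which $\zeta^M=w$, and let $n_w$ be its number of terms. By Lagrange interpolation, $y_w$ is a linear combination of shifts of $y$ by multiples of $M$. So it vanishes outside the classes in $Z$. Being a nonzero sum of $n_w$ exponentials, it cannot have $n_w$ consecutive zeros. Hence $z/M\ge1/n_w$. This is the argument behind the uncertainty principle of Donoho and Stark (1989). Summing $n_w\ge M/z$ over $w$ gives (7).

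The defects with $z>(A+4)\sqrt N$ contribute at most
$$3^{d_1}2^{M-(A+4)\sqrt N}\le2^{N+\delta(h)-(A+4)\sqrt N}\le2^{N-4\sqrt N}$$
sequences.

Any other defect has at most $(A+4)\sqrt N$ nonzero values in $[0,M)$. For large $N$, this interval contains at least $\sqrt N/(2A)$ disjoint windows of length $d_1$. One of these windows contains at most $2A(A+4)$ nonzero values. Its position and contents determine $y$, so there are only $N^{O(1)}$ such defects. By (7), each contributes at most
$$2^{M-z}=2^{N+d_2-(d_1+z)}\le2^{N+d_2-2\sqrt{\nu M}}$$
sequences. Since $d_2=o(\sqrt N)$ and $M=N+O(\sqrt N)$, this proves (6). ∎

## 5. Network Topology and Cycle Length

### 5.1. Typical Simple Cycles

Let $R(N)$ be the number of simple MC-cycles on $N$ neurons, of all lengths. Let $\rho(N)$ be the proportion of them whose network is not a ring. Put $\chi_k=1$ if $k$ divides $N+2$, and $\chi_k=0$ otherwise.

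**Theorem 2 (Topology of Typical Simple Cycles).** *For odd $N$,*
$$R(N)=2^{N+1}\Bigl(1+2\sqrt{\tfrac2{\pi N}}+O(N^{-1})\Bigr),\qquad \rho(N)=2\sqrt{\tfrac2{\pi N}}+O(N^{-1}).$$
*For even $N$,*
$$R(N)=2^{N+1}\Bigl(1-\sqrt{\tfrac2{\pi N}}+O(N^{-1})\Bigr),\qquad \rho(N)=\frac{16\chi_4+8\sqrt3\,\chi_3}{\pi N}+O(N^{-3/2}).$$
*The excitatory ring $x^N-1$ and the inhibitory ring $x^N+1$ each account for a proportion $\frac12+o(1)$ of the cycles.*

*Proof.* A regular sequence of rank $N$ has $M\ge N$, since $h_f$ divides $x^M-c$. For large $N$ the pair $(M,c)$ is unique. Indeed, two different pairs with $N\le M\le M'<2N$ would give $f(t+M'-M)=cc'f(t)$, which is impossible for a sequence of rank $N$. By Proposition 1(a),
$$R(N)=\sum_{c=\pm1}\ \sum_{0\le d\le A\sqrt N}r_c(N+d,d)+O\bigl(2^{N-\sqrt N}\bigr). \tag{8}$$
The terms with $d=0$ count exactly the cycles stored by rings.

We first consider $d=1$. If $M$ is odd, then $F_f(\pm1)$ is odd and hence nonzero. If $M$ is even, then $x^M+1$ has no real root. So $r_c(M,1)=0$ unless $M$ is even and $c=1$. In that case each of the equations $F_f(1)=0$ and $F_f(-1)=0$ has $\binom M{M/2}$ solutions. Lemma 3 bounds the number of solutions whose rank is smaller than $M-1$, so
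$$r_1(M,1)=2^M\Bigl(2\sqrt{\tfrac2{\pi M}}+O(M^{-1})\Bigr)\qquad(M\text{ even}). \tag{9}$$
Lemma 3 also gives
$$r_c(N,0)=2^N-r_c(N,1)+O(2^N/N),$$
and it shows that the terms with $d\ge2$ in (8) sum to $O(2^N/N)$.

For odd $N$, each ring thus contributes $2^N(1+O(1/N))$, and (9) with $M=N+1$ gives the main term for the other networks. For even $N$, the terms with $d=1$ in (8) vanish, and (9) with $M=N$ is subtracted from the count for the excitatory ring. This proves all assertions except the formula for $\rho(N)$ with $N$ even.

Let $N$ be even and $M=N+2$. By Lemma 3, the number of cycles not stored by a ring is, up to an error $O(2^NN^{-3/2})$, the number of triples $(c,g,F)$ of the following kind. The polynomial $F=\sum_{t=0}^{M-1}\pm x^t$ is divisible by $g$, where $g$ divides $x^M-c$ and is one of
$$x^2-1,\qquad x^2+1,\qquad x^2+x+1,\qquad x^2-x+1.$$

For $g=x^2\pm1$, two independent signed sums of $M/2$ terms must vanish. This requires $4\mid M$, and then $g$ divides $x^M-c$ only for $c=1$. Each of the two polynomials $g$ divides a proportion
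$$\Bigl(2^{-M/2}\binom{M/2}{M/4}\Bigr)^2=\frac4{\pi M}\bigl(1+O(M^{-1})\bigr)$$
of the polynomials $F$.

Since $M$ is even, $x^2\pm x+1$ divides $x^M-c$ exactly when $c=1$ and $3\mid M$. Divisibility of $F$ by $x^2+x+1$ means that the sums of its coefficients over the three residue classes modulo 3 are equal. With $n=M/3$, Stirling's formula gives the proportion
$$8^{-n}\sum_j\binom nj^3=\frac2{\sqrt3\,\pi n}\bigl(1+O(n^{-1/2})\bigr)=\frac{2\sqrt3}{\pi M}\bigl(1+O(M^{-1/2})\bigr).$$
The substitution $x\mapsto-x$ gives the same proportion for $x^2-x+1$.

The total is $2^{N+2}(8\chi_4+4\sqrt3\,\chi_3)/(\pi N)+O(2^NN^{-3/2})$. Dividing by $R(N)$ completes the proof. ∎

**Remark 2.** For large $N$, a regular sequence of rank $N$ and period $2N$ must have $M=N$. Otherwise it would have the period $2(M-N)<N$. By Proposition 1(a), all but a proportion $2^{-(2-o(1))\sqrt N}$ of the binary vectors of length $2N$ and rank $N$ therefore have the form $(\sigma,\sigma)$ or $(\sigma,-\sigma)$. This confirms the expectation of ZDO, although Example 1 shows that exceptions exist.

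### 5.2. Long Cycles

By Theorem 2, about half of the cycles have length $N$ and about half have length $2N$. Beyond the second value the count drops sharply.

**Theorem 3 (Number of Long Cycles).** *Fix $2<\lambda<6$. The number of simple MC-cycles with at most $N$ neurons and length at least $\lambda N$ is*
$$2^{N-(2\sqrt2+o(1))\sqrt N}.$$

*Proof.* For large $N$ we have $\lambda N>2N+2A\sqrt N$. The upper bound follows by summing Proposition 1(b) over all ranks up to $N$.

For the lower bound, let $b$ be the least positive integer with $18b^2+3b\ge N$. Let $i\ge0$ be the least integer with $18(b^2-i^2)+3(b-i)\le N$. Then $i=O(N^{1/4})$. Put
$$a=3(b-i),\qquad k=6(b+i)-1,\qquad M=ak.$$
The integer $k$ is coprime to 6, and $a(k+2)=18(b^2-i^2)+3(b-i)$. Hence
$$0\le N-a(k+2)=O(N^{1/4}),\qquad a=\sqrt{N/2}+O(N^{1/4}),\qquad k=\sqrt{2N}+O(N^{1/4}).$$

Let $u$ be the sequence that repeats $(+,+,+,-,-,-)$. Consider the $2^{M-k}$ binary sequences that satisfy
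$$f(as)=u(s)\quad(s\in\mathbb Z),\qquad f(t+M)=-f(t)\quad(a\nmid t).$$
Each is the sum of a sequence annihilated by $x^{3a}+1$ and one annihilated by $x^M+1$. These two polynomials have the common factor $x^a+1$. So the rank is at most $M+2a=a(k+2)\le N$.

We have $f(t+3M)=-f(t)$ for all $t$, so $6M$ is a period. If it is not the minimal period, then $6M/\ell$ is a period for some prime $\ell$ dividing $6M$. The case $\ell=2$ is excluded by the relation just stated. The case $\ell=3$ would make $2k$ a period of $u$, which is false. If $\ell\ge5$, then $3M-3M/\ell$ is a multiple of $6M/\ell$, so $f(t+3M/\ell)=-f(t)$. Altogether at most $M2^{3M/5}$ sequences are of this last kind.

Thus $(1-o(1))2^{M-k}$ of the sequences have minimal period $6M=(6-o(1))N\ge\lambda N$. Finally,
$$M-k=a(k+2)-2a-k=N-2\sqrt{2N}+O(N^{1/4}).\qquad∎$$

### 5.3. General Admissible Cycles

Corollary 1 also settles the count when composite cycles are included.

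**Corollary 2.** *The number of admissible cycles on $N$ neurons is $(2+o(1))2^{N^2}$. Asymptotically, half of them are nonsingular $N\times N$ matrices $\Sigma'$, and half are the anti-symmetric cycles $(\Sigma',-\Sigma')$ with $\Sigma'$ nonsingular.*

*Proof.* Let $h$ be the characteristic polynomial of $\mathbf P$ on the row space of an admissible cycle. It is a product of distinct cyclotomic polynomials, has degree at most $N$, and annihilates every row. So at most $B(h)^N$ cycles belong to a given $h$.

Unless $h=x^N\pm1$, we have $B(h)\le2^{N-\gamma}$. This is clear if $\deg h<N$, and it follows from (4) if $\deg h=N$. By (5), these polynomials together contribute at most $2^{N^2-\gamma N+o(N)}$ cycles.

The cycles with $h=x^N-1$ and $h=x^N+1$ are exactly the two families in the statement. Each family has $(1-o(1))2^{N^2}$ members, because the proportion of singular $N\times N$ matrices with entries $\pm1$ tends to zero (Komlós, 1967). ∎

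## 6. Discussion and Conclusion

In this paper we have counted the cycles that the pseudoinverse rule can store on a given number of neurons. The ring appears in the classification of ZDO as a special case, but it turns out to be the topology of almost every simple MC-cycle. Nearly all of the exceptions are regular, which means that they are cycles of a slightly larger ring whose states satisfy a few linear relations. Likewise, the anti-symmetric cycles of Gencic et al. (1990) make up asymptotically half of all admissible cycles. These results concern the transition condition (1), and they do not address the stability of a cycle under a particular neuron dynamics.

The constant in Theorem 3 reflects a balance between two costs. Inserting a different rhythm at every $a$-th time step takes $2a$ additional neurons and fixes about $N/a$ signs that would otherwise be free. The sum $2a+N/a$ is at least $2\sqrt{2N}$, and inequality (7) shows that no other mechanism is cheaper. It would be interesting to determine the rate for $\lambda\ge6$, where we have only the upper bound, and to find the best constant $\gamma$ in (4).

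## Appendix A. Products of Cyclotomic Polynomials

The $n$-th cyclotomic polynomial has degree $\varphi(n)\ge\sqrt{n/2}$, where $\varphi$ is Euler's function. For every $\varepsilon>0$ we therefore have
$$\sum_{j\ge0}q(j)2^{-\varepsilon j}=\prod_{n\ge1}\bigl(1+2^{-\varepsilon\varphi(n)}\bigr)<\infty,$$
which proves (5). Much more precise estimates are due to Boyd and Montgomery (1990).
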